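# Extended real-valued equilibria without monotonicity: existence for a dense set of loads for nonconvex energies of $p$-growth, with application to nonconservative contact problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theory for variational-hemivariational inequalities usually rests on an operator of monotone type or on a potential for the whole problem. We prove an existence theorem that needs neither. The stress derives from a $C^1$ stored energy and has to satisfy only growth and coercivity bounds of order $p$. No convexity, quasiconvexity or ellipticity is assumed. The other terms are a compact, possibly nonconservative load, together with an extended real-valued convex function and a pseudomonotone bifunction acting on the boundary. They are subject to a one-sided growth bound. We show that the equilibrium problem is solvable for a norm dense set of right-hand sides in the dual of the Sobolev space. Equivalently, every right-hand side admits an equilibrium once a suitable prestress of arbitrarily small $L^{p'}$ norm is added. Under an interior Palais–Smale condition no prestress is needed. We also give a version for locally Lipschitz energies. The proof evaluates the concave part of the energy at a slightly shifted point, so that compactness propagates across the body. We apply the result to unilateral contact with nonmonotone, slip-dependent friction.

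**MSC:** 47J20; 49J40; 49J52; 74B20; 74G22; 74M10; 74M15

**Keywords:** Extended real-valued equilibria; Nonconvex stored energy; Hemivariational inequality; Dense range; Nonconservative friction

## 1 Introduction

Our point of departure is the existence theory that Gwinner [16] derives from the Knaster–Kuratowski–Mazurkiewicz (KKM) principle in Fan's form [13]. It concerns the problem of finding $u$ with
$$\Phi(u,v)+f(v)\ge f(u)\quad\text{for all }v,$$
where $f$ is extended real-valued. The bifunction $\Phi$ needs no potential, so nonconservative friction laws are admitted. In return, $\Phi$ must be of monotone type, for instance pseudomonotone in the sense of Brézis [3].

In the contact problem of [16, Sect. 7] this is secured by a monotone stress-strain law. A nonmonotone term may enter through a compact operator [16, Theorem 6.1]. It may also enter if it is so small that the sum remains strongly monotone [16, Theorem 6.2]. For the latter framework see also [26] and the recent paper [17].

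Softening, phase transforming and geometrically nonlinear materials generally fall outside this theory. They are treated by minimization [2, 7]. Even without weak lower semicontinuity, Ekeland's principle [10] gives equilibria for a dense set of loads. These arguments require all forces to be conservative. Neither approach applies when the material is nonmonotone and the friction is nonconservative.

We prove that Ekeland's conclusion remains true in this situation, although there is no functional to minimize. We consider the problem of finding $u\in\operatorname{dom}f$ such that
$$\int_\Omega W'(x,u,Du)\cdot D(v-u)\,dx+\langle Bu,v-u\rangle+\varphi(u,v)+f(v)\ge f(u)+\langle l,v-u\rangle\quad\forall v\in V.\tag{1}$$
Here $V\subset W^{1,p}(\Omega;\mathbb R^m)$, the operator $D$ is, for example, the gradient or the linearized strain, and $W'$ is the derivative of $W$ in its last argument. The operator $B$ is compact. The convex function $f$ and the pseudomonotone bifunction $\varphi$ act on the boundary.

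Under growth and coercivity bounds, and with no convexity condition on $W$, problem (1) is solvable for a norm dense set of $l\in V^*$. We obtain solvability for every $l$ only under an additional Palais–Smale condition.

The main idea is to use one space coordinate as an artificial time. After an approximation we write $W=G-H$ with convex $G$ and $H$, and we replace the stress by
$$G'\big(Du(x)\big)-H'\big(Du(x-he_1)\big).\tag{2}$$
The nonmonotone part of (2) looks only backwards in $x_1$. Hence compactness of strains passes from one slab of width $h$ to the next, and the problem with the law (2) can be solved exactly. Moreover, a short translation hardly changes the stored energy and does hardly any work against compact forces, conservative or not. This forces the error caused by the shift to tend to zero in norm.

Section 2 states the results and compares them with the literature. Section 3 collects what we need from the Fan-KKM principle. Section 4 studies the retarded law (2), and Sect. 5 passes to general energies. Section 6 treats the contact problem, and Sect. 7 names some open questions.

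## 2 Extended real-valued equilibria with a nonconvex stored energy

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $1<p<\infty$ and $p'=p/(p-1)$. Let $P$ be the orthogonal projection onto a subspace $E$ of $\mathbb R^{m\times d}$, and put $Dv=P\nabla v$. Let $V$ be a closed subspace with
$$V_0:=W_0^{1,p}(\Omega;\mathbb R^m)\subset V\subset W^{1,p}(\Omega;\mathbb R^m)$$
on which $\|v\|:=\|Dv\|_p$ is equivalent to the Sobolev norm. In the applications this equivalence is the inequality of Poincaré or Korn.

For an integrand depending on $(x,s,\xi)\in\Omega\times\mathbb R^m\times E$, a prime denotes the derivative in $\xi$, and $\partial$ denotes Clarke's subdifferential [8] in $\xi$. "Carathéodory" means measurable in $x$ and continuous in the other variables. Weak convergence is written $\rightharpoonup$.

As in [16, Sect. 5], a bifunction $\varphi:V\times V\to\mathbb R$ is *pseudomonotone* if
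$$u_n\rightharpoonup u,\quad \liminf\varphi(u_n,u)\ge0\quad\Longrightarrow\quad\limsup\varphi(u_n,v)\le\varphi(u,v)\quad\forall v\in V.$$

We impose the following conditions throughout Sects. 2–5.

$[C_W]$ $W:\Omega\times\mathbb R^m\times E\to\mathbb R$ is Carathéodory and locally Lipschitz in $\xi$. There are $\alpha,\beta>0$ and $g\in L^p(\Omega)$, $g\ge1$, such that for a.a. $x$, all $(s,\xi)$ and all $\zeta\in\partial W(x,s,\xi)$,
$$|\zeta|\le\alpha\big(g(x)+|\xi|\big)^{p-1},\qquad \zeta\cdot\xi\ge\beta|\xi|^p-g(x)^p.$$

$[C_f]$ $f:V\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $f(v+w)=f(v)$ for all $v\in V$, $w\in V_0$.

$[C_\varphi]$ $\varphi:V\times V\to\mathbb R$ satisfies

1. $\varphi(u,u)=0$, and $\varphi(u,\cdot)$ is convex;
2. $\varphi$ is pseudomonotone, and $\varphi(\cdot,v)$ is upper semicontinuous on finite-dimensional subspaces;
3. $\varphi(u,v+w)=\varphi(u,v)$ for all $w\in V_0$.

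$[C_B]$ $B:V\to V^*$ is continuous and maps bounded sets into relatively compact sets. There is $u_0\in\operatorname{dom}f$ such that for every $\eta>0$ and some $c_\eta$,
$$\varphi(u,u_0)+\langle Bu,u_0-u\rangle\le\eta\|u\|^p+c_\eta\quad\forall u\in V.\tag{3}$$

We separate the balance of forces from the constitutive law. For $u\in V$, $v\in\operatorname{dom}f$ and $\sigma\in L^{p'}(\Omega;E)$ put
$$\Psi(u,\sigma;v)=\int_\Omega\sigma\cdot D(v-u)\,dx+\langle Bu,v-u\rangle+\varphi(u,v)+f(v)-f(u).$$
We call $(u,\sigma)$ an *equilibrium pair* if $\Psi(u,\sigma;v)\ge0$ for all $v\in\operatorname{dom}f$. Such a pair satisfies the equilibrium equation and all boundary conditions exactly.

**Theorem 2.1** *Assume $[C_W]$, $[C_f]$, $[C_\varphi]$, $[C_B]$, and suppose that $W'$ exists and is Carathéodory. Then there are equilibrium pairs $(u_k,\sigma_k)$ such that $\|u_k\|$ and $f(u_k)$ are bounded, the functions $|Du_k|^p$ are equi-integrable, and*
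$$\|\sigma_k-W'(\cdot,u_k,Du_k)\|_{p'}\to0.$$

**Corollary 2.1** *Let the assumptions of Theorem 2.1 hold.*

*(A) The set of $l\in V^*$ for which (1) has a solution is norm dense in $V^*$.*

*(B) Problem (1) has a solution for every $l\in V^*$ if the following condition holds.*

$[PS]$ *If $(u_k)$ is bounded in $V$ and the functionals $w\mapsto\int_\Omega W'(x,u_k,Du_k)\cdot Dw\,dx$ form a relatively compact subset of $V_0^*$, then a subsequence of $(Du_k)$ converges in measure.*

The next theorem treats the set-valued material laws that are typical of hemivariational inequalities [25].

**Theorem 2.2** *Assume $[C_W]$, $[C_f]$, $[C_\varphi]$, $[C_B]$, and let $W=W(x,\xi)$ be independent of $s$. For every $\varepsilon>0$ there are an equilibrium pair $(u,\sigma)$ and fields $F\in L^p(\Omega;E)$, $S\in L^{p'}(\Omega;E)$ such that*
$$S(x)\in\partial W\big(x,F(x)\big)\ \text{ a.e.},\qquad\|F-Du\|_p+\|S-\sigma\|_{p'}\le\varepsilon.$$

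Let us compare these results with earlier work. The theorem of Leray and Lions [23] requires monotonicity of the principal part. Zhang [28] replaced this by quasimonotonicity; see also [20]. Landes [21] showed that this is essentially as far as pseudomonotonicity reaches.

Passing to the relaxed energy does not remove the obstacle in the vectorial case. By Müller and Šverák [24] and Székelyhidi [27], even exact equilibria of smooth strongly quasiconvex or polyconvex energies can fail to be compact. Global continuation [18, 19] needs no potential. However, it requires smooth data and strong ellipticity, and in general its branches are not known to reach a prescribed load.

If the whole problem has a potential, Corollary 2.1(A) is a standard consequence of [10]. We know of no earlier result of this kind in which both the potential and the monotonicity are absent. In the language of [9], Theorem 2.2 says that the equilibrium set and the material data set have distance zero.

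## 3 Equilibrium pairs and the Fan-KKM principle

Call a pair $(u,\sigma)$ *$L$-controlled* if
$$\|\sigma\|_{p'}\le L(1+\|u\|^{p-1}),\qquad\int_\Omega\sigma\cdot Du\,dx\ge L^{-1}\|u\|^p-L.$$

**Lemma 3.1**

*(i) For fixed $L$, the quantities $\|u\|$, $\|\sigma\|_{p'}$ and $f(u)$ are bounded on the set of $L$-controlled pairs with $\Psi(u,\sigma;u_0)\ge0$.*

*(ii) Let $u_n\rightharpoonup u\in\operatorname{dom}f$ and $\Psi(u_n,\sigma_n;u)\ge0$. Then*
$$\limsup\int_\Omega\sigma_n\cdot D(u_n-u)\,dx\le0.$$

*(iii) In the situation of (ii), suppose also that $u_n\to u$ in $V$, $\sigma_n\to\sigma$ in $L^{p'}$, and $\Psi(u_n,\sigma_n;v)\ge0$. Then $\Psi(u,\sigma;v)\ge0$.*

*(iv) Let $(u_n,\sigma_n)$ be equilibrium pairs with $(u_n)$ bounded. If $w_n\in V_0$ and $w_n\rightharpoonup0$, then $\int_\Omega\sigma_n\cdot Dw_n\,dx\to0$.*

*Proof* (i) Inequality (3) with $\eta=1/(2L)$ gives
$$f(u)+\frac1{2L}\|u\|^p\le L+L(1+\|u\|^{p-1})\|u_0\|+c_\eta+f(u_0).$$
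The claim follows since $f$ has a continuous affine minorant and $p>1$.

(ii) We have
$$\int_\Omega\sigma_n\cdot D(u_n-u)\,dx\le\langle Bu_n,u-u_n\rangle+\varphi(u_n,u)+f(u)-f(u_n).\tag{4}$$
The first term on the right tends to zero by compactness of $B$, and $\liminf f(u_n)\ge f(u)$. Finally $\limsup\varphi(u_n,u)\le0$. Otherwise pseudomonotonicity, applied along a subsequence with $v=u$, would give $\varphi(u,u)>0$.

(iii) Now (4) yields $\liminf\varphi(u_n,u)\ge0$. Hence $\limsup\varphi(u_n,v)\le\varphi(u,v)$, and we can take the upper limit in $\Psi(u_n,\sigma_n;v)\ge0$.

(iv) Testing with $v=u_n\pm w$ and using the invariance of $f$ and $\varphi$, we obtain
$$\int_\Omega\sigma_n\cdot Dw\,dx=-\langle Bu_n,w\rangle\quad\forall w\in V_0.\tag{5}$$
The claim follows from the compactness of $B$. □

We fix the reference energy
$$Q(\xi)=\frac\beta p(1+|\xi|^2)^{p/2}.$$
In the rest of this section let $G=Q+G_0$, where $G_0(x,s,\cdot)$ is convex and $G_0'$ is bounded and Carathéodory.

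**Lemma 3.2** *Let $u_n\rightharpoonup u$ in $V$ and $0\le\theta\in L^\infty(\Omega)$. If*
$$\limsup\int_\Omega\theta\,G'(x,u_n,Du_n)\cdot D(u_n-u)\,dx\le0,$$
*then $\int_\Omega\theta|Du_n-Du|^p\,dx\to0$.*

*Proof* By Rellich's theorem and dominated convergence, $G'(\cdot,u_n,Du)$ converges in $L^{p'}$. We subtract it and use the monotonicity of $G_0'(x,s,\cdot)$. This gives
$$\int_\Omega\theta\,\big(Q'(Du_n)-Q'(Du)\big)\cdot D(u_n-u)\,dx\to0.$$
Recall the standard inequality
$$\big(Q'(\xi)-Q'(\tilde\xi)\big)\cdot(\xi-\tilde\xi)\ge c\,(1+|\xi|+|\tilde\xi|)^{p-2}|\xi-\tilde\xi|^2.$$
It implies that for every $\eta>0$ there is $C_\eta$ with
$$|\xi-\tilde\xi|^p\le\eta(1+|\xi|+|\tilde\xi|)^p+C_\eta\big(Q'(\xi)-Q'(\tilde\xi)\big)\cdot(\xi-\tilde\xi).$$
Insert $\xi=Du_n$ and $\tilde\xi=Du$, and integrate against $\theta$. Then let $n\to\infty$ and $\eta\to0$. □

The following result belongs to the pseudomonotone theory of [4] and [16, Theorem 5.3]. We include its short proof.

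**Proposition 3.1** *Let $T:V\to L^{p'}(\Omega;E)$ be continuous with relatively compact range, and put $\Sigma(u)=G'(\cdot,u,Du)-Tu$. Then $(u,\Sigma(u))$ is an equilibrium pair for some $u$.*

*Proof* The map $\Sigma$ is continuous, and all pairs $(u,\Sigma(u))$ are $L$-controlled with a common $L$. Let $X\subset V$ be a finite-dimensional subspace containing $u_0$. For $v\in X\cap\operatorname{dom}f$ put
$$M(v)=\{u\in X:\Psi(u,\Sigma(u);v)\ge0\}.$$
These sets are closed, and $M(u_0)$ is compact by Lemma 3.1(i). They form a KKM covering because $\Psi$ is convex in $v$ and vanishes for $v=u$. By Fan's lemma [13, Lemma 1] they have a common point $u_X$.

By Lemma 3.1(i), $\|u_X\|$ and $f(u_X)$ are bounded independently of $X$. Hence the weak closures of the sets $Z_X=\{u_Y:Y\supset X\}$ have a common point $u$, and $u\in\operatorname{dom}f$.

Given $v\in\operatorname{dom}f$, take $X=\operatorname{span}\{u_0,u,v\}$. In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set [5, Proposition 7.2]. So there are $u_n\in Z_X$ with $u_n\rightharpoonup u$. Lemma 3.1(ii), the compactness of $T$ and Lemma 3.2 give $u_n\to u$. Lemma 3.1(iii) then gives $\Psi(u,\Sigma(u);v)\ge0$. □

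## 4 A retarded constitutive law

We first treat energies that are convex near the boundary and at large strains. Call $U=Q+U_0$ *elementary* if

- $U_0$ is $C^2$ in $\xi$, and $U_0$, $U_0'$ are Carathéodory;
- $U_0$, $U_0'$ and $U_0''$ are bounded;
- there are a compact set $\Omega_0\subset\Omega$ and $R>0$ such that $U_0(x,s,\xi)=0$ unless $x\in\Omega_0$ and $|\xi|\le R$.

Fix an elementary $U$ and put $H(\xi)=K(1+|\xi|^2)^{1/2}$. Then
$$|H'|\le K,\qquad K(1+|\xi|^2)^{-3/2}I\le H''(\xi)\le KI.$$
We choose $K$ so large that $U_0(x,s,\cdot)+H$ is convex for a.a. $x$ and all $s$. Then
$$G=U+1_{\Omega_0}H$$
has the form required in Sect. 3.

Choose $\chi\in C_c^1(\Omega)$ with $\chi\ge0$ and $\chi=1$ on $\Omega_0$. For $0<h<\operatorname{dist}(\operatorname{supp}\chi,\partial\Omega)$ define the *retarded stress*
$$\Sigma_h(u)(x)=G'\big(x,u(x),Du(x)\big)-1_{\Omega_0}(x)\,H'\big(Du(x-he_1)\big).\tag{6}$$
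For $h=0$ this formula gives $U'(x,u,Du)$.

### 4.1 Existence by propagation of compactness

**Proposition 4.1** *For each such $h$ there is $u$ for which $(u,\Sigma_h(u))$ is an equilibrium pair.*

*Proof* 1) Let $J_n$ be standard mollifiers on $\mathbb R^d$ of radius $1/n$. Extend $H'(Du)$ by zero outside $\Omega$ and put
$$(T_nu)(x)=1_{\Omega_0}(x)\,\big(J_n*H'(Du)\big)(x-he_1).$$
Each $T_n$ is continuous. Since $|H'|\le K$, its range is relatively compact by the Arzelà–Ascoli theorem. Proposition 3.1 yields equilibrium pairs $(u_n,\sigma_n)$ with
$$\sigma_n=G'(\cdot,u_n,Du_n)-T_nu_n.$$
Since $|T_nu_n|\le K$, they are $L$-controlled with $L$ independent of $n$. By Lemma 3.1(i), $(\sigma_n)$ is bounded in $L^{p'}$, and we may assume $u_n\rightharpoonup u\in\operatorname{dom}f$.

For $\theta\in C_c^1(\Omega)$ apply Lemma 3.1(iv) to $w_n=\theta(u_n-u)$. As $u_n\to u$ in $L^p$, we obtain
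$$\int_\Omega\theta\,\sigma_n\cdot D(u_n-u)\,dx\to0.\tag{7}$$

2) Put $\Omega(t)=\{x\in\Omega:x_1<t\}$. We claim that for every $t$,
$$Du_n\to Du\quad\text{in }L^p_{\rm loc}(\Omega(t)).\tag{8}$$
This is trivial when $\Omega(t)$ is empty. It therefore suffices to pass from $t$ to $t+h$.

Assume (8). Since $H'$ is bounded and continuous,
$$J_n*H'(Du_n)\to H'(Du)\quad\text{in }L^{p'}_{\rm loc}(\Omega(t)).$$
Let $0\le\theta\in C_c^1(\Omega(t+h))$. The set $(\Omega_0\cap\operatorname{supp}\theta)-he_1$ is a compact subset of $\Omega(t)$. Hence $\theta\,T_nu_n$ converges strongly in $L^{p'}$, and (7) becomes
$$\int_\Omega\theta\,G'(x,u_n,Du_n)\cdot D(u_n-u)\,dx\to0.$$
Lemma 3.2 now gives (8) with $t+h$ in place of $t$.

3) After finitely many steps we have $Du_n\to Du$ in $L^p_{\rm loc}(\Omega)$. Thus
$$T_nu_n\to1_{\Omega_0}H'\big(Du(\cdot-he_1)\big)\quad\text{in }L^{p'}(\Omega).$$
Lemma 3.1(ii) and Lemma 3.2 with $\theta=1$ give $u_n\to u$ in $V$. Consequently $\sigma_n\to\Sigma_h(u)$ in $L^{p'}$, and Lemma 3.1(iii) completes the proof. □

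### 4.2 The error vanishes in norm

**Proposition 4.2** *For every elementary $U$ and every $\varepsilon>0$ there is an equilibrium pair $(u,\sigma)$ with $\|\sigma-U'(\cdot,u,Du)\|_{p'}\le\varepsilon$.*

*Proof* 1) Let $h_n\downarrow0$, and let $(u_n,\sigma_n)$ be equilibrium pairs with $\sigma_n=\Sigma_{h_n}(u_n)$. They are $L$-controlled with $L$ independent of $n$, hence bounded. Passing to a subsequence, we may assume that $u_n$ converges a.e. to some $\bar u$.

On $\operatorname{supp}\chi$ write
$$F_n=Du_n,\qquad\hat u_n=u_n(\cdot-h_ne_1),\qquad\hat F_n=D\hat u_n.$$
The error to be estimated is
$$r_n=\sigma_n-U'(\cdot,u_n,F_n)=1_{\Omega_0}\big(H'(F_n)-H'(\hat F_n)\big).$$

We have $\|u_n-\hat u_n\|_{L^p(\operatorname{supp}\chi)}\le h_n\|\nabla u_n\|_p\to0$. So the functions $w_n=\chi(u_n-\hat u_n)$ are bounded in $V_0$ and tend weakly to zero. Lemma 3.1(iv) gives
$$\int_\Omega\chi\,\sigma_n\cdot(F_n-\hat F_n)\,dx\to0.\tag{9}$$

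2) Convexity of $G$ gives
$$G'(x,u_n,F_n)\cdot(F_n-\hat F_n)\ge G(x,u_n,F_n)-G(x,u_n,\hat F_n).$$
Since $H$ is convex with $K$-Lipschitz gradient,
$$-H'(\hat F_n)\cdot(F_n-\hat F_n)\ge H(\hat F_n)-H(F_n)+\frac1{2K}\big|H'(F_n)-H'(\hat F_n)\big|^2.$$
Multiply the second inequality by $1_{\Omega_0}$ and add it to the first. This yields
$$\sigma_n\cdot(F_n-\hat F_n)\ge U(x,u_n,F_n)-U(x,u_n,\hat F_n)+\frac1{2K}|r_n|^2.$$
Together with (9) we obtain
$$\frac1{2K}\|r_n\|_2^2\le\int_\Omega\chi\,\big[U(x,u_n,\hat F_n)-U(x,u_n,F_n)\big]\,dx+o(1).\tag{10}$$

3) In the term containing $\hat F_n$ we substitute $x+h_ne_1$ for $x$. The contribution of $Q$ to the integral in (10) is then
$$\int_\Omega\big[\chi(x+h_ne_1)-\chi(x)\big]\,Q(F_n)\,dx=O(h_n).$$

For the contribution of $U_0$, let $\mathcal C$ be the space of continuous functions on $\{\xi\in E:|\xi|\le R\}$. Put $Y_n(x)=U_0(x,u_n(x),\cdot)\in\mathcal C$, extended by zero to $\mathbb R^d$. Define $Y$ in the same way from $\bar u$. By dominated convergence, $Y_n\to Y$ in $L^1(\mathbb R^d;\mathcal C)$. Since $\chi Y_n=Y_n$, the contribution of $U_0$ is at most
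$$\|Y_n(\cdot+h_ne_1)-Y_n\|_{L^1}\le2\|Y_n-Y\|_{L^1}+\|Y(\cdot+h_ne_1)-Y\|_{L^1}.$$
This tends to zero by continuity of translations.

Hence $r_n\to0$ in $L^2$. Since $|r_n|\le2K$, it follows that $r_n\to0$ in $L^{p'}$. □

*Remark 4.1* The inequality in step 2 is that of the convex-concave time splitting for gradient flows [11, 12]. Retarded arguments go back to Tonelli's existence proof for ordinary differential equations, and Amann [1] uses a time delay to regularize forward-backward diffusion. Propagation of compactness in time appears in the work of Friesecke and Dolzmann [15] on nonconvex viscoelasticity. Here these devices act in a space variable of a stationary problem, where no initial value problem is available and the boundary conditions are supplied by the Fan-KKM principle.

*Remark 4.2* The usual strain gradient regularization does not have the property established in the proof above. Let $d=m=1$ and $W(\xi)=(\xi^2-1)^2/4$, and consider the law $\sigma=W'(u_x)-\nu^2u_{xxx}$. It has the stress-free states $u_x=y(x/\nu)$, where $y$ is a nonconstant periodic solution of $\ddot y=y^3-y$. Their energy stays bounded as $\nu\to0$, but the error $\sigma-W'(u_x)$ does not tend to zero in norm.

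## 5 General stored energies. Proofs of the main results

The constant $K$ of Sect. 4 may blow up when elementary energies approximate $W$. We need no control of it, because Proposition 4.2 is applied to each approximation separately. It remains to rule out concentration of strain on the sets where the energy has been changed.

### 5.1 Approximation by elementary energies

Subtracting $W(x,s,0)$, we may assume $W(x,s,0)=0$. Let $W_k$ be the convolution of $W$ in $\xi$ with a nonnegative even mollifier of radius $1/k$. Choose compact sets $\Omega_k\subset\{x\in\Omega:g(x)\le k\}$ with $|\Omega\setminus\Omega_k|\to0$. Fix $\rho\in C_c^\infty(\mathbb R)$ with $0\le\rho\le1$ and $\rho=1$ near $0$. Put
$$\rho_k(\xi)=\rho\big(k^{-1}\log(1+|\xi|^2)\big),\qquad U_k=Q+1_{\Omega_k}\rho_k\,(W_k-Q).$$

**Lemma 5.1** *Each $U_k$ is elementary. There is a constant $C$ such that for all large $k$,*
$$|U_k'(x,s,\xi)|\le C\big(g(x)+|\xi|\big)^{p-1},\qquad U_k'(x,s,\xi)\cdot\xi\ge\frac\beta2|\xi|^p-Cg(x)^p.\tag{11}$$

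*Proof* We have $|W|\le\alpha(g+|\xi|)^{p-1}|\xi|$, and $g\le k$ on $\Omega_k$. Hence $U_k$ is elementary.

The gradient of $W(x,s,\cdot)$ exists a.e. and belongs to $\partial W$. Since $g\ge1$, averaging the bounds in $[C_W]$ gives
$$|W_k'|\le C(g+|\xi|)^{p-1},\qquad|W_k|\le C(g+|\xi|)^{p-1}(1+|\xi|).$$
By the inequalities of Jensen and Young,
$$W_k'\cdot\xi\ge\beta|\xi|^p-g^p-C(g+|\xi|)^{p-1}\ge\frac{3\beta}4|\xi|^p-Cg^p.$$
The same bounds hold for $Q$.

Now $U_k'$ is a convex combination of $W_k'$ and $Q'$, plus the term $1_{\Omega_k}(W_k-Q)\nabla\rho_k$. Since $|\nabla\rho_k|\le C/(k(1+|\xi|))$, this last term is bounded by $Ck^{-1}(g+|\xi|)^{p-1}$. This proves (11) for large $k$. □

By Proposition 4.2 there are equilibrium pairs $(u_k,\sigma_k)$ with
$$\sigma_k=U_k'(\cdot,u_k,Du_k)+r_k,\qquad\|r_k\|_{p'}\le1/k.\tag{12}$$
By (11) they are $L$-controlled with $L$ independent of $k$. Thus $\|u_k\|$, $\|\sigma_k\|_{p'}$ and $f(u_k)$ are bounded. We may assume $u_k\rightharpoonup u\in\operatorname{dom}f$.

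### 5.2 Absence of concentrations

We use the decomposition lemma of Fonseca, Müller and Pedregal [14, Lemma 1.2]. It states that a bounded sequence in $W^{1,p}(\Omega;\mathbb R^m)$, $1<p<\infty$, has a subsequence $(y_k)$ with the following property. There are $z_k\in W^{1,p}(\Omega;\mathbb R^m)$ such that $(|\nabla z_k|^p)$ is equi-integrable and
$$\big|\{z_k\ne y_k\text{ or }\nabla z_k\ne\nabla y_k\}\big|\to0.$$

**Lemma 5.2** *Along a subsequence, the functions $|Du_k|^p$ are equi-integrable.*

*Proof* Apply the decomposition lemma to $y_k=u_k-u$. Then $z_k\to0$ in measure. By the theorems of Poincaré and Rellich, $(z_k)$ is bounded in $W^{1,p}$ and tends to zero in $L^p$.

Choose $\theta_k\in C_c^\infty(\Omega)$ with $0\le\theta_k\le1$ and $|\{\theta_k\ne1\}|\to0$. We let this happen so slowly that $\|\nabla\theta_k\|_\infty\|z_k\|_p\to0$. Then $w_k=\theta_kz_k$ lies in $V_0$ and tends weakly to zero, and $(|Dw_k|^p)$ is equi-integrable. The sets
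$$A_k=\{Du_k\ne Du+Dw_k\}$$
satisfy $|A_k|\to0$.

Parts (ii) and (iv) of Lemma 3.1 give
$$\limsup\int_{A_k}\sigma_k\cdot(Du_k-Du-Dw_k)\,dx\le0.$$
Moreover $\|Du+Dw_k\|_{L^p(A_k)}\to0$, so $\limsup\int_{A_k}\sigma_k\cdot Du_k\,dx\le0$. By (11) and (12) this implies
$$\int_{A_k}|Du_k|^p\,dx\to0.$$
Outside $A_k$ we have $Du_k=Du+Dw_k$, and the lemma follows. □

### 5.3 Conclusion of the proofs

*Proof of Theorem 2.1* We take the subsequence from Lemma 5.2. By (12) it suffices to show that
$$e_k:=U_k'(\cdot,u_k,Du_k)-W'(\cdot,u_k,Du_k)\to0\quad\text{in }L^{p'}.$$

Fix $R>0$. For a.a. $x$, uniform continuity of $W'(x,\cdot,\cdot)$ on compact sets gives
$$d_k(x):=\sup_{|s|,|\xi|\le R}|W_k'(x,s,\xi)-W'(x,s,\xi)|\to0.$$
For large $k$ we have $U_k'=W_k'$ whenever $x\in\Omega_k$ and $|\xi|\le R$. Hence $|e_k|\le d_k$ outside a set of measure at most $|\Omega\setminus\Omega_k|+CR^{-p}$. As $R$ is arbitrary, $e_k\to0$ in measure.

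Finally, $|e_k|^{p'}\le C(g+|Du_k|)^p$, and the right side is equi-integrable. Vitali's theorem concludes the proof. □

*Proof of Corollary 2.1* Let $l\in V^*$. The operator $u\mapsto Bu-l$ again satisfies $[C_B]$. Apply Theorem 2.1 to it and put $\tau_k=\sigma_k-W'(\cdot,u_k,Du_k)$. Then $u_k$ solves (1) with the right-hand side $l_k$ given by
$$\langle l_k,v\rangle=\langle l,v\rangle-\int_\Omega\tau_k\cdot Dv\,dx.$$
Since $\|l_k-l\|_{V^*}\le\|\tau_k\|_{p'}\to0$, part (A) follows.

For (B), equation (5) shows that $[PS]$ applies to $(u_k)$. By equi-integrability, a subsequence of $(Du_k)$ converges in $L^p$. Along it, $u_k\to u\in\operatorname{dom}f$ in $V$ and $\sigma_k\to W'(\cdot,u,Du)$ in $L^{p'}$. By Lemma 3.1(iii), $u$ solves (1). □

*Proof of Theorem 2.2* We use the same subsequence and put $Z_k=U_k'(\cdot,Du_k)$. Let $\mathcal G(x)\subset E\times E$ be the graph of $\partial W(x,\cdot)$, which is closed.

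Clarke's directional derivative is obtained from countably many difference quotients, so it is jointly measurable. Therefore the multifunction $\mathcal G$ has a measurable graph. The measurable projection and selection theorems [6, Chap. III] then justify the distances and selections below.

For a.a. $x$, the map $\partial W(x,\cdot)$ is upper semicontinuous with compact convex values. Hence, if $\xi_k\to\xi$, all cluster points of $W_k'(x,\xi_k)$ lie in $\partial W(x,\xi)$. By compactness, for each $R$,
$$\sup_{|\xi|\le R}\operatorname{dist}\big((\xi,W_k'(x,\xi)),\mathcal G(x)\big)\to0.$$
As in the proof of Theorem 2.1, it follows that
$$\delta_k(x):=\operatorname{dist}\big((Du_k(x),Z_k(x)),\mathcal G(x)\big)\to0\quad\text{in measure}.$$

On $\{\delta_k\le1\}$ let $(F_k,S_k)$ be a measurable choice of a nearest point of $\mathcal G(x)$. Elsewhere let $F_k=Du_k$, and let $S_k$ be a measurable selection of $\partial W(x,Du_k)$. Then $F_k-Du_k$ and $S_k-Z_k$ tend to zero in measure, and
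$$|F_k-Du_k|\le1,\qquad|S_k-Z_k|\le C(g+|Du_k|)^{p-1}.$$
Vitali's theorem and (12) give $\|F_k-Du_k\|_p+\|S_k-\sigma_k\|_{p'}\to0$. □

## 6 A frictional unilateral contact problem for nonconvex materials

Let $m=d\in\{2,3\}$ and $p\ge2$. Up to a null set, let $\partial\Omega$ be the union of disjoint open parts $\Gamma_D$, $\Gamma_N$, $\Gamma_C$, where $\Gamma_D$ has positive measure. Put
$$V=\{v\in W^{1,p}(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\}.$$
We take for $Du$ either the linearized strain or $\nabla u$. In the second case $\sigma$ is the first Piola–Kirchhoff stress. In both cases the contact conditions are posed in the reference configuration.

Let $n$ be the outer normal. On vectors and stresses, the subscripts $N$ and $T$ denote normal and tangential parts. Given a gap $g_C\in L^2(\Gamma_C)$ and a prestress $\tau\in L^{p'}(\Omega;E)$, we consider the following problem.

**Problem $(\mathcal P_\tau)$:** Find $u$ and $\sigma$ such that
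$$\begin{aligned}
&\sigma=W'(x,u,Du)+\tau,\quad\operatorname{Div}\sigma+b(x,u,\nabla u)=0&&\text{in }\Omega,\\
&u=0&&\text{on }\Gamma_D,\\
&\sigma n=t(x,u)&&\text{on }\Gamma_N,\\
&u_N\le g_C,\quad\sigma_N\le0,\quad\sigma_N(u_N-g_C)=0&&\text{on }\Gamma_C,\\
&-\sigma_T\in\mu(x,u)\,\partial j(x,u_T)&&\text{on }\Gamma_C.
\end{aligned}$$

We assume that $\mathcal K=\{v\in V:v_N\le g_C\text{ on }\Gamma_C\}$ is nonempty, and we require the following.

$[C_j]$ $j:\Gamma_C\times\mathbb R^d\to\mathbb R$ is measurable in $x$ and locally Lipschitz in $s$. For some $c>0$, a.a. $x$, all $s$ and all $\zeta\in\partial j(x,s)$,
$$|\zeta|\le c(1+|s|),\qquad\zeta\cdot s\ge-c|s|.$$

$[C_\mu]$ $\mu$ is Carathéodory, nonnegative and bounded.

$[C_b]$ $b$ and $t$ are Carathéodory, with $|b|\le b_0(x)$ and $|t|\le t_0(x)$ for some $b_0\in L^2(\Omega)$ and $t_0\in L^2(\Gamma_N)$.

Let $j^0$ be Clarke's directional derivative. A *weak solution* of $(\mathcal P_\tau)$ is an element $u\in\mathcal K$ such that for all $v\in\mathcal K$,
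$$\begin{aligned}
&\int_\Omega\big(W'(x,u,Du)+\tau\big)\cdot D(v-u)\,dx+\int_{\Gamma_C}\mu(x,u)\,j^0(x,u_T;v_T-u_T)\,d\Gamma\\
&\qquad\ge\int_\Omega b(x,u,\nabla u)\cdot(v-u)\,dx+\int_{\Gamma_N}t(x,u)\cdot(v-u)\,d\Gamma.
\end{aligned}\tag{13}$$

**Theorem 6.1** *Let $W$ satisfy $[C_W]$ and have a Carathéodory derivative $W'$. Assume $[C_j]$, $[C_\mu]$, $[C_b]$ and $\mathcal K\ne\emptyset$. Then for every $\varepsilon>0$ there is a prestress $\tau$ with $\|\tau\|_{p'}\le\varepsilon$ for which $(\mathcal P_\tau)$ has a weak solution. If $[PS]$ holds, one may take $\tau=0$.*

*Proof* Let $f$ be the indicator function of $\mathcal K$, and let $\varphi(u,v)$ be the integral over $\Gamma_C$ in (13). Put
$$\langle Bu,v\rangle=-\int_\Omega b(x,u,\nabla u)\cdot v\,dx-\int_{\Gamma_N}t(x,u)\cdot v\,d\Gamma.$$
The space $V$ maps compactly into $L^2(\Omega)$ and, by the trace, into $L^2(\partial\Omega)$. Hence $B$ is continuous with relatively compact range.

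If $u_n\rightharpoonup u$, then along a subsequence the traces converge a.e. and are dominated in $L^2$. The integrand of $\varphi$ is upper semicontinuous in $u$. Fatou's lemma therefore shows that $\varphi(\cdot,v)$ is weakly sequentially upper semicontinuous. This gives $[C_\varphi]$(2). The other parts of $[C_\varphi]$, and $[C_f]$, are clear.

For $u_0\in\mathcal K$, subadditivity of $j^0$ in the direction and $[C_j]$ give $\varphi(u,u_0)\le C(1+\|u\|)$. Thus (3) holds. Now apply Theorem 2.1 and Corollary 2.1(B). □

The nonsmooth version follows in the same way from Theorem 2.2.

*Example 6.1* Let $D$ be the linearized strain and $p=2$. One may take
$$W(\xi)=\tfrac12\,\mathbb C\xi\cdot\xi+w(\xi),$$
where $\mathbb C$ is symmetric and positive definite and $w$ is any $C^1$ function with bounded gradient. The descending branches of the stress-strain law may be arbitrarily steep. Thus neither the one-sided Lipschitz condition nor the smallness condition of [16, Theorem 6.2] is needed.

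*Example 6.2* Let $D=\nabla$ and $p=4$. The Saint Venant–Kirchhoff energy is
$$W(\xi)=\frac{\lambda_1}2(\operatorname{tr}e)^2+\lambda_2|e|^2,\qquad e=\tfrac12(\xi+\xi^T+\xi^T\xi),\qquad\lambda_1,\lambda_2>0.$$
It satisfies $[C_W]$, since its quartic part is positive away from zero. It is frame indifferent and not quasiconvex [22].

For $d=3$ and flat $\Gamma_C$, combine it with the orthotropic superpotential $j(s)=(s_1^2+4s_2^2)^{1/2}$ and a smooth nonconstant coefficient $\mu(|u_T|)$. The tangential field $\mu(|s|)\nabla j(s)$ then has nonzero curl. So the material is nonmonotone and the friction has no potential, and Theorem 6.1 applies.

## 7 Concluding remarks. An outlook

We have not decided whether (1) is solvable for every load without $[PS]$. The most interesting case is that of a strictly quasiconvex energy. Our density statement refers to the norm of $V^*$. Density among $L^2$ body forces, in the $L^2$ norm, would be a stronger conclusion, and the proof does not give it.

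Three structural assumptions enter the argument.

- The principal part has a potential in the strain variable. This is used in (10).
- The terms $f$ and $\varphi$ act on the boundary. This makes the local test functions of Sect. 4 admissible.
- The stress has polynomial growth. This excludes energies that blow up as $\det(I+\nabla u)\to0$.

It would be worthwhile to remove the last restriction, and to extend the retarded law to quasistatic evolution with friction.
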